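# Localization length of Cauchy and Lévy random band matrices with strong diagonal disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the localization length $\xi$, up to a factor $b^{o(1)}$, for real symmetric band matrices of width $b\to\infty$. The diagonal elements are Cauchy distributed on a scale $W$, and the couplings are symmetric stable with index $\mu\in[1,2]$ and scale $U_0$. Here $1/\xi$ is the mean logarithmic decay rate of the Green function at a fixed energy. For Cauchy couplings with $\ln^{-2}b\lesssim bU_0/W\ll1$ we prove, at the band centre,
$$\xi=b^{o(1)}\max\Big\{b,\ b^2e^{-\sqrt{\pi^3W/(16\,bU_0)}}\Big\}.$$
For $1<\mu\le2$ and $U_0/W=b^{-a}$ with $1/\mu<a\le1$ we prove $\xi=b^{1+o(1)}(bU_0/W)^{\mu/(\mu-1)}$. This confirms the Breit–Wigner exponent for Gaussian couplings and disproves the σ model prediction for $1\le\mu<2$.

---

Random band matrices are the basic model of a thick disordered wire. For band width $b$ and elements of finite variance, Fyodorov and Mirlin [1] derived the localization length $\xi\sim b^2$ from the supersymmetric σ model. Shepelyansky [2] added a large random diagonal in order to describe two interacting particles. A site then acquires a Breit–Wigner width $\Gamma$ much smaller than the diagonal disorder $W$, and one expects $\xi\sim b^2\Gamma/W$ [2,3].

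The exponent in $\xi\sim b^2$ has recently been established under moment assumptions, from below by Yau and Yin [4] and by Erdős and Riabov [5], and from above by Drogin [6]. The scale is also known for Gaussian blocks joined by hopping of any strength [7]. These works control individual eigenvectors, which we do not attempt, but none of them allows couplings of infinite variance.

Such couplings were studied by Frahm [8], who argued that they arise from small denominators in many-body problems. He averaged exactly over a Cauchy distributed diagonal and expanded the resulting σ model in gradients. For Cauchy couplings, and for Lévy couplings of index $\mu$, this gave
$$\xi=2\pi b^4U_0^2/W^2\qquad\text{and}\qquad \xi\sim b^{2+2/\mu}U_0^2/W^2.\tag{1}$$
The rigorous results on localization for such elements that we know concern full matrices without a dominant diagonal [9,10]. For full matrices with a dominant diagonal and $1<\mu<2$, Monthus [11] and Biroli and Tarzia [12] predicted the width (4) below, an expression that is singular at $\mu=1$. In this work we find the width in the Cauchy case and prove matching upper and lower bounds on $\xi$ for $1\le\mu\le2$.

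The model is that of [8]. The real symmetric $N\times N$ matrix $H_{jk}=V_j\delta_{jk}+U_{jk}$ has independent elements. We write $j\sim k$ if $1\le|j-k|\le b$, and $U_{jk}=0$ otherwise. The $V_j$ have density $\rho(x)=W/(W^2+\pi^2x^2)$, and $\mathbb Ee^{itU_{jk}}=e^{-|U_0t|^\mu}$ for $j\sim k$. Let $\mathcal G_N$ be the upper right $b\times b$ corner of $(H-E)^{-1}$. As in the recursive Green function method, we define
$$\xi^{-1}=-\lim_{N\to\infty}N^{-1}\,\mathbb E\ln\|\mathcal G_N\|.\tag{2}$$
The existence of this limit is shown below.

**Theorem.** *Let $b\to\infty$ with $\mu$ and $E/W$ fixed, and assume one of the following.*

*(a) $\mu=1$, $bU_0/W\to0$, and $(bU_0/W)\ln^2b$ is bounded away from zero. Put*
$$\Gamma=W\exp\Big[-\Big(\frac{\pi^3}{16\,\rho(E)\,bU_0}\Big)^{1/2}\Big].\tag{3}$$

*(b) $1<\mu\le2$ and $U_0/W=b^{-a+o(1)}$ with fixed $a>1/\mu$. Put*
$$\Gamma=W\big[b\,(U_0/W)^\mu\big]^{1/(\mu-1)}.\tag{4}$$

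*Then*
$$\xi=b^{1+o(1)}\max\{1,\ b\,\Gamma/W\}.\tag{5}$$

The proof first identifies $\Gamma$ as a level width (Lemmas 2 and 3). It then establishes Ohm's series law (Lemmas 4 and 5) and, following Thouless [13], locates $\xi$ where the conductance falls to order one.

We use units with $W=\pi$ and write $u=U_0$, $\rho=\rho(E)$ and $L=\ln b$. Passing to subsequences, we may assume $\Gamma=b^{-\theta+o(1)}$ with $0\le\theta<\infty$. In case (a) this means
$$\frac{16}{\pi^3}\,\rho\,bu\,L^2\to\theta^{-2}\in(0,\infty].\tag{6}$$
We must show that $\ln\xi/\ln b\to2-\bar\theta$, where $\bar\theta=\min(\theta,1)$. Fix a small $\epsilon>0$. Constants $C,c>0$ do not depend on $b$ or $N$. All estimates hold for large $b$, uniformly in $N$.

We need two deterministic deformations of the ensemble.

*Absorption.* Choose $\eta_j\in[0,\frac12]$, give $V_j$ the Cauchy width $1-\eta_j$, and add $-i\eta_j$ to the diagonal. This is Lloyd's average [14] carried out partially. An absorbing site acts as a voltage probe [15].

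*Withheld variance.* For $\mu<2$, $U_{jk}$ is a sum of Poisson jumps of intensity $c_\mu u^\mu|x|^{-1-\mu}dx$, with $c_1=1/\pi$. To withhold a variance $\sigma_{jk}$ means to omit the jumps with $|x|\le\omega$, where $\omega$ is chosen so that their total variance is $\sigma_{jk}\asymp u^\mu\omega^{2-\mu}$. For $\mu=2$ we reduce the variance by $\sigma_{jk}$ and put $\omega=0$. In all cases $\mathbb P(|U_{jk}|>t)\le C(u/t)^\mu$ and $\mathbb E[U_{jk}^2;|U_{jk}|\le t]\le Cu^\mu t^{2-\mu}$.

With $\hat\eta=\mathrm{diag}(\eta_j)$, set
$$G=(H-E-i\hat\eta)^{-1},\quad S=\hat\eta^{1/2}G\hat\eta^{1/2},\quad \phi_j=\hat\eta^{1/2}Ge_j,\quad A_j=\operatorname{Im}G_{jj}.$$
The inverse exists almost surely. The Ward identity $\operatorname{Im}G=G^*\hat\eta G$ shows that $A_j=\|\phi_j\|^2$ and that $1+2iS$ is unitary. Hence $\|S\|\le1$, and changing or deleting one row and column of $H$ changes $S$ by at most $4$ in trace norm.

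Superscripts denote minors, and $U_j$ is the $j$-th column of $U$. Then
$$G_{jj}=\frac1{V_j-E-i\eta_j-\Sigma_j},\qquad \Sigma_j=U_j^TG^{(j)}U_j,\qquad G_{kl}=G^{(j)}_{kl}+\frac{G_{kj}G_{jl}}{G_{jj}}.\tag{7}$$
The width of site $j$ is $y_j=\eta_j+\operatorname{Im}\Sigma_j=A_j/|G_{jj}|^2$. It does not depend on $V_j$. The average $\mathbb E_j$ over $V_j$ satisfies
$$\mathbb E_jG_{jj}^n=(-E-i-\Sigma_j)^{-n},\quad \mathbb E_jA_j\le1,\quad \mathbb E_j|G_{jj}|^{1/2}\le C,\quad \mathbb E_j|G_{jj}|\le C\ln\frac1{\eta_j}\tag{8}$$
for $\eta_j>0$.

For deterministic voltages $v_j\in[0,1]$ define
$$\mathcal D=\frac12\sum_{j,k}(v_j-v_k)^2|S_{jk}|^2,\qquad \Phi=-\beta^{-1}\ln\mathbb Ee^{-\beta\mathcal D},\qquad\beta=L^{-3}.\tag{9}$$
Put $\mathcal T(X,Y)=\sum_{j\in X,k\in Y}|S_{jk}|^2$. If $v$ is a step from $0$ to $1$, then $\mathcal D=\mathcal T(\text{left},\text{right})$ is the conductance across the step. We work with $\Phi$ because a lower bound on it also excludes rare bottlenecks.

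Let $\langle\cdot\rangle$ denote the *tilted law*, with density proportional to $e^{-\beta\mathcal D}$. A change $\Delta S$ alters $\mathcal D$ by at most $C\|\Delta S\|_1$. Therefore, given all other elements, any elements in $n\le2L^2$ rows have density $1+O(\beta n)$ relative to their untilted law. We use this whenever we average over a few rows.

We begin with local quantities. For an interval $J$, let $J^\circ$ be $J$ without its first and last $b$ sites.

**Lemma 1.** *Let $\eta_j=\eta\ge b^{-1+\epsilon}$ on an interval $J$ of length $O(b)$. The following hold for the tilted and the untilted law.*

*(i) For $G$ or any fixed minor, with probability at least $1-e^{-b^c}$,*
$$\sum_{j\in J}A_j\le Cb,\qquad\sum_{j\in J}|G_{jj}|^{1/2}\le Cb,\qquad\sum_{j\in J}|G_{jj}|\le CbL.\tag{10}$$

*(ii) For $j\in J^\circ$, $\Sigma_j\to0$ in probability. If $\mu=1$, then conditionally on a minor satisfying (10), the self-energy of a further site of $J^\circ$ obeys*
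$$\mathbb P(|\Sigma|>t)\le Cbu/\sqrt t.\tag{11}$$

*(iii) For intervals $I\subset J^\circ$ with $|I|\ge b/4$, the average of $G_{jj}$ over $I$ tends to $-(E+i)^{-1}$ in mean square.*

*Proof.* (i) Let $X$ be one of the sums. Changing one $V_j$ changes $X$ by at most $\Delta$, where $\Delta=C/\eta$, or $\Delta=C\sqrt{b/\eta}$ for the second sum. An extra weight $e^{tX}$ with $0\le t\le1/\Delta$ changes the conditional density of $V_j$ by a bounded factor. By (8), the mean of $X$ under this weight is at most $m=Cb$, or $m=CbL$ for the third sum. Integrating in $t$ gives $\langle e^{X/\Delta}\rangle\le e^{m/\Delta}$, so $\mathbb P(X>2m)\le e^{-m/\Delta}$.

(ii) By the Ward identity and (10), $\sum_{k,l\in J}|G_{kl}|^2\le Cb/\eta$ in the minor. Let $\mu=1$. The diagonal part of $\Sigma$ exceeds $t/2$ with probability at most $\sum_k\mathbb E\min(1,2U_k^2|G_{kk}|/t)\le Cbu/\sqrt t$. The same bound holds for the probability that some $|U_k|>\sqrt t$. After truncation at $\sqrt t$, the off-diagonal part has second moment at most $Cu^2tb/\eta\le C(bu)^2t$. This proves (11). For $\mu>1$, truncate at $1$ and use the third sum in (10). This gives $\mathbb P(|\Sigma|>t)\le C_t\,bu^\mu L\to0$.

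(iii) Let $X$ be the average of $G_{jj}+(E+i)^{-1}$ over $I$. Deleting one site changes $X$ by $O(1/b\eta)$. Expand one factor of $\langle|X|^2\rangle$, delete site $j$ from the other factor in the $j$-th term, and average over $V_j$. By (8) and (ii), $\langle|X|^2\rangle\le o(1)\langle|X|^2\rangle^{1/2}+O(L/b\eta)$. ∎

We also need a bound for independent Cauchy variables $U_l$ of scale $u$ and fixed vectors $\varphi_l$:
$$\mathbb E\Big\|\sum U_l\varphi_l\Big\|^{-3/4}\le C\Big(u\sum\|\varphi_l\|\Big)^{-3/4}.\tag{12}$$
As in [9], take the real scalar product of the sum with a standard Gaussian vector $\zeta$. The result is distributed as $\|\sum U_l\varphi_l\|$ times a normal variable, and also as $u\sum|\zeta\cdot\varphi_l|$ times a Cauchy variable. Comparing moments of order $-3/4$ and applying Jensen's inequality gives (12).

We write $X\prec Y$ if for every $\delta>0$ there is $c>0$ with $\mathbb P(X>b^\delta Y)\le b^{-c}$. For $\theta<1$ we consider the following hypothesis, in which $R$ is a large fixed integer and $\theta+7\epsilon<1$.

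**(H)** The interval $J$ has length $Rb$ or $2Rb$. On $J$ the absorption is a constant $\eta\in[b^{-1+\epsilon},b^{-\theta-4\epsilon}]$, and $\sigma_{jk}\le C\eta/b$. The deformation outside $J$ is arbitrary.

The next lemma bounds the widths from below by counting resonant paths. Such paths govern delocalization on trees [16]. Here we use the finiteness of $J$: a resonant path is determined by its endpoints, so there cannot be many of them.

**Lemma 2.** *Let $\mu=1$ and assume (H), with $R$ large in terms of $\theta$ and $\epsilon$. Under the tilted law, a uniformly chosen $j\in J^\circ$ has $y_j\le b^{-\theta-3\epsilon}$ with probability at most $b^{-c}$.*

*Proof. Step 1: typical pairs.* Let $j\ne k$ be random sites of $J^\circ$, independent of $H$, with each pair having probability $O(b^{-2})$. By (8), (11) and the Ward identity,
$$|G_{jj}|^{\pm1}\prec1,\qquad\langle|G_{jk}|^2\rangle\le C/(b\eta)\le Cb^{-\epsilon}.\tag{13}$$
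In particular $A_j\prec y_j\prec A_j$. We claim that
$$y_k\prec y_j,\qquad|G_{jk}|\prec y_j.\tag{14}$$

Restoring the withheld jumps and using (12) gives, for vectors $\varphi_l$ not depending on row $j$,
$$u\sum_{l\sim j}\|\varphi_l\|\prec\Big\|\sum_lU_{jl}\varphi_l\Big\|+\Big(\frac\eta b\sum_{l\sim j}\|\varphi_l\|^2\Big)^{1/2}.\tag{15}$$
Take $\varphi_l=\phi_l^{(j)}$. Since $bu\ge cL^{-2}$, the average of $\|\phi_l^{(j)}\|$ over $l\sim j$ is $\prec\sqrt{y_j}$. By (7), $\|\phi_k\|\le\|\phi_k^{(j)}\|+|G_{jk}|\sqrt{y_j}$. Markov's inequality now gives $y_k\prec y_j$ when $k\sim j$. The general case follows through a chain of $O(R)$ auxiliary sites, chosen uniformly in consecutive intervals of length between $b/4$ and $b/2$.

Next, the inverse of the $2\times2$ block of $G$ on $\{j,k\}$ has diagonal elements $V_j-z_1$, $V_k-z_2$ and off-diagonal element $w$. The numbers $z_1,z_2,w$ do not depend on $V_j,V_k$. By (13),
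$$|z_p|\prec1,\qquad|G_{jk}|\prec|w|\prec b^{-\epsilon/2},\qquad\operatorname{Im}z_p\prec A_j+A_k.$$
Consider the event that $\operatorname{Im}z_p\le|w|\le1$ and $|z_p|\le b^{\epsilon/8}$ for $p=1,2$. On it, both potentials lie within $|w|$ of the corresponding $\operatorname{Re}z_p$ with conditional probability at least $c|w|^2b^{-\epsilon/2}$, and then $|G_{jk}|\ge1/(3|w|)$. By (13) the event has probability at most $Cb^{-\epsilon/2}$. Hence $|w|\prec\max_p\operatorname{Im}z_p$, which proves (14).

*Step 2: a random path.* Number the sites of $J^\circ$ from $1$ and put $\chi(x)=\sin(\pi x/(|J^\circ|+1))$. Start at a uniform site $j_0$ and make $K=\lfloor L^2\rfloor$ steps, choosing each time a neighbour in $J^\circ$ with probability proportional to $\chi$. The transition probabilities are $O(1/b)$, and the sum of $\chi$ over the neighbours of $x$ is at least $2b\cos(\pi/(R-2))\,\chi(x)$. Thus each path $P=(j_0,\dots,j_K)$ has probability at most
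$$C\,[2b\cos(\pi/(R-2))]^{-K},\tag{16}$$
and $P$ is self-avoiding with probability $1-O(K^2/b)$.

Let $\tilde U_n$ be column $j_n$ of $U$ restricted to the complement of $P$, and let $\Sigma_{mn}=\tilde U_m^TG^{(P)}\tilde U_n$. Then $G_{PP}^{-1}=H_{PP}-E-i\eta-\Sigma$. Fix a small $\delta>0$. Call a self-avoiding path *quiet* if $\sum_n\ln(1+|\Sigma_{nn}|)\le\delta K$ and all of the following are at most $b^{-\theta-2\epsilon}$:

- $\eta+\operatorname{Im}\Sigma_{nn}$, for all $n$;
- $|\Sigma_{mn}|$ and $\max_{l\notin P}|U_{j_ml}(G^{(P)}\tilde U_n)_l|$, for $m\ne n$;
- $|U_{j_mj_n}|$, for $|m-n|\ge2$.

Quietness involves neither the potentials on $P$ nor the bonds $w_n=U_{j_{n-1}j_n}$.

For the random path, each listed quantity is $\prec y_{j_0}$. Indeed, $|U_{j_mj_n}|\prec u\le\eta$. By (13) and (14), $G_{PP}^{-1}$ differs from $\mathrm{diag}(1/G_{j_nj_n})$ by a matrix of norm $\prec y_{j_0}$. This bounds $\operatorname{Im}\Sigma_{nn}$ and $\Sigma_{mn}$. With $\varphi=G^{(P)}\tilde U_n$, the maximum over $l$ is $\prec u\sum_{l\sim j_m}|\varphi_l|$. By (15) and the Ward identity this is $\prec|\Sigma_{mn}|+(\operatorname{Im}\Sigma_{nn}/b)^{1/2}\prec y_{j_0}$.

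Moreover, given a minor $H^{(P)}$ satisfying (10), the $\Sigma_{nn}$ are independent under the untilted law, and (11) gives $\mathbb E(1+|\Sigma_{nn}|)^{1/4}=1+o(1)$. The logarithmic condition therefore fails with probability at most $e^{-cK}$. We conclude that
$$\mathbb P(y_{j_0}\le b^{-\theta-3\epsilon})\le\mathbb P(P\text{ is quiet})+b^{-c}.\tag{17}$$

*Step 3: uniqueness of resonant paths.* Put $T=(\theta+\epsilon)L$ and $d_n=V_{j_n}-E-\operatorname{Re}\Sigma_{nn}$. Starting from $g_0=1/d_0$ and $t_0=T$, define
$$g_n=\frac1{d_n-w_n^2g_{n-1}},\qquad t_n=t_{n-1}-2\ln|w_ng_{n-1}|,\qquad\tau_n=t_n-\ln|g_n|.$$
Call $P$ *resonant* if, for $0\le n<K$,
$$t_{n+1}<T,\qquad0<\tau_n<\min(t_n,t_{n+1})-\sqrt L.\tag{18}$$
We show that at most one quiet resonant path has given endpoints.

For $n<K$ let $M_n$ be the tridiagonal matrix with diagonal $d_0,\dots,d_n$ and off-diagonal $w_1,\dots,w_n$. By its triangular factorization, $(M_n^{-1})_{pp'}$ is a sum over $\max(p,p')\le m\le n$ of terms of modulus $e^{(t_p+t_{p'})/2-\tau_m}\le e^T$. Hence $\|M_n^{-1}\|\le K^2e^T$. The largest element of the last column is the one with $p=0$, and
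$$|w_{n+1}(M_n^{-1})_{0n}|=e^{(T-t_{n+1})/2}\ge1.$$

Let $\tilde G$ be the Green function with $j_{n+1},\dots,j_K$ deleted. Its block on $\{j_0,\dots,j_n\}$ is $(M_n+\mathcal R)^{-1}$, where $\|\mathcal R\|\le2Kb^{-\epsilon}e^{-T}$ by quietness. Therefore $|U_{j_{n+1}l}\tilde G_{lj_0}|\ge1-o(1)$ for $l=j_n$. For every other $l$ this quantity is $o(1)$. On the path this follows from the third listed bound. Off the path it follows from the second one, since $\tilde G_{lj_0}=-\sum_{p\le n}(G^{(P)}\tilde U_p)_l\,\tilde G_{j_pj_0}$.

Thus $H$, $j_0$ and $j_{n+1},\dots,j_K$ determine $j_n$. There are at most $|J|^2$ quiet resonant paths.

*Step 4: their probability.* Condition on everything except the potentials on a fixed path and the $w_n$, and suppose that the path is quiet. Under (18),
$$|g_n|\ge e^{\sqrt L},\qquad w_{n+1}^2|g_n|\le e^{-\sqrt L},\qquad|w_{n+1}|\ge e^{-T}.$$
Hence $d_n=o(1)$ for $n<K$, and there $d_n$ has density at least $(1-o(1))\rho\,(1+|\Sigma_{nn}|)^{-2}$. Since $u,\omega\ll e^{-T}$, configurations with exactly one jump larger than $e^{-T}/2$ give $w_n$ a density at least $(1-o(1))u/(\pi w_n^2)$.

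Change variables from $(d_{n-1},w_n)$ to $(\tau_{n-1},t_n)$. The map is triangular and has four sign choices per step. Each step contributes $(2\rho u/\pi)\,|g_{n-1}w_n|^{-1}d\tau_{n-1}dt_n$, apart from the factors just displayed. Also $\prod_n|g_{n-1}w_n|^{-1}=e^{(t_K-T)/2}\ge e^{-T/2}$.

After shifting the $t_n$ by $\sqrt L$, (18) says that $\tau_0<t_1>\tau_1<\dots<t_K$ is an alternating sequence in $(0,T-\sqrt L)$. By André's theorem [17], the fraction of permutations of $2K$ elements that alternate in this way is the coefficient of $x^{2K}$ in $\sec x$, which is at least $c(2/\pi)^{2K}$. So a quiet path is resonant with conditional probability at least
$$c\,e^{-T/2}\big[(1-o(1))\,e^{-2\delta}\,8\rho uT^2/\pi^3\big]^K.$$
Sum over paths and use Step 3 and (16):
$$\mathbb P(P\text{ is quiet})\le Cb^3\Big[(1-o(1))\,e^{-2\delta}\cos\Big(\frac\pi{R-2}\Big)\frac{16\rho\,bu\,T^2}{\pi^3}\Big]^{-K}.$$
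By (6), the bracket exceeds $1+c$ for small $\delta$ and large $R$. With (17) this proves the lemma. ∎

The complementary statement is that an absorption larger than $\Gamma$ stops a wave within $L^2$ band widths. We prove it by a weighted form of the fractional moment method [18]. Put $\eta_+=b^{-\bar\theta+\epsilon}$ if $\theta>0$, taking $\epsilon<\bar\theta$. If $\theta=0$, which occurs only in case (a), put $\eta_+=bu$.

**Lemma 3.** *Use the untilted law with no withheld variance, and let $X$ be a set of sites. Suppose that every site within distance $bL^2$ of $j$ has absorption $\eta_+$ and lies outside $X$. Then $\mathbb E\|1_X\phi_j\|^2\le e^{-cL^2}$.*

*Proof.* Write $\eta=\eta_+$. It suffices to find $\Omega_j\le b^C$ with $\|1_X\phi_j\|^2\le b^C\Omega_j$ such that, also in every minor,
$$\mathbb E\,\Omega_j\le(1-c)\max_{k\sim j}\mathbb E\,\Omega_k^{(j)}+e^{-b^c}.\tag{19}$$
We can then iterate $\lfloor L^2\rfloor$ times. Below, quantities with an index $k$ or $l$ refer to $H^{(j)}$. Put $Z=\sum_kU_{jk}\phi_k$, so that $y=y_j=\eta+\|Z\|^2$ and $\|1_X\phi_j\|=|G_{jj}|\,\|1_XZ\|$. We use $\mathbb E\|\sum Y_k\|^\nu\le\sum\mathbb E\|Y_k\|^\nu$ for independent symmetric vectors and $\nu\le2$.

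For $\mu>1$ take $\Omega_j=\|1_X\phi_j\|^\nu$ with $1<\nu<\mu$. Since $\mathbb E_j|G_{jj}|^\nu\le C\eta^{1-\nu}$, the factor in (19) is $Cbu^\nu\eta^{1-\nu}$. It tends to zero if $\nu$ is close to $\mu$.

For $\mu=1$ put $T=\ln(1/\eta)\to\infty$. By (6) and the choice of $\eta_+$,
$$\limsup\ 16\rho\,bu\,T^2/\pi^3<1.\tag{20}$$
With a small $\delta>0$, define
$$p_j=\frac{\|1_X\phi_j\|}{\|\phi_j\|},\quad\tau_j=\ln\frac{|G_{jj}|}{A_j},\quad f(\tau)=\delta+\cos\frac{\pi\min(\tau,T)}{2T},\quad\Omega_j=\|\phi_j\|\,p_j^{4/3}f(\tau_j).$$
Then $\mathbb E_j\Omega_j=\|1_XZ\|^{4/3}y^{-1/6}\Psi$, where $\Psi=\mathbb E_j[|G_{jj}|f(\tau_j)]$. Split this integral where $|V_j-E-\operatorname{Re}\Sigma_j|$ equals $y$ and $1$. Since $f$ is nonincreasing and $\rho$ is Lipschitz,
$$\Psi\le(1+o(1))\,\rho(E+\operatorname{Re}\Sigma_j)\,h(y)+\frac C{1+y},\qquad h(y)=2\int_0^{\ln_+(1/y)}f(\tau)\,d\tau\le CT.$$
Direct integration gives, for $\tau\le T$,
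$$\int_\tau^Th(e^{-t})\,dt\le(1+C\delta)\frac{8T^2}{\pi^2}f(\tau).\tag{21}$$

Condition on a minor satisfying (10). The other minors give the last term of (19). The variables $x_k=U_{jk}\|\phi_k\|$ have densities at most $u\|\phi_k\|/(\pi x^2)$. Let $q=2^m\sqrt\eta$ be the dyadic scale with $q\le\sqrt y<2q$. Fix a small $\alpha$, and call $k$ *large* if $|x_k|>\alpha q$. Split $Z$ accordingly, and use $(s+t)^{4/3}\le(1+\delta)s^{4/3}+C_\delta t^{4/3}$ with $t$ the small part.

For fixed $q$, the small part of $1_XZ$ has moment of order $4/3$ at most $C(\alpha q)^{1/3}u\sum_k\|\phi_k\|p_k^{4/3}$. Summing over $q$, its contribution to $\mathbb E\Omega_j$ is at most
$$C_\delta\,\alpha^{1/3}T^2\,u\sum_k\|\phi_k\|p_k^{4/3}.\tag{22}$$

If there are $n$ large indices, the large part raised to the power $4/3$ is at most $n^{1/3}\sum_{k\text{ large}}|x_kp_k|^{4/3}$. Its contribution is thus at most $(1+\delta)(u/\pi)\sum_k\|\phi_k\|p_k^{4/3}I_k$, where
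$$I_k=\mathbb E\int_{|x|>\alpha q}n^{1/3}|x|^{-2/3}y^{-1/6}\,\Psi\,dx,$$
and $x$ is the value of $x_k$. Let $Z_k$ be $Z$ without its $k$-th term. Put $M=u\sum_{l\ne k}\|\phi_l\|$ and $\Lambda=\sqrt\eta+\|Z_k\|+\max_{l\ne k}|x_l|$.

Consider first $|x|<\Lambda/\alpha^2$, which forces $q\le2\Lambda/\alpha^2$. For given $q$, the variable $x$ lies in an interval of length $4q$, and $|x|\ge\max(\alpha q,\|Z_k\|-2q)$. The mean number of $l\ne k$ with $|x_l|>\alpha q$ is at most $M/(\alpha q)$. By Hölder's inequality, the scale $q$ contributes at most
$$C_\alpha T\,(1+M/q)^{1/3}\Big(\mathbb E\big[\min(1,q/\|Z_k\|);\ q\le2\Lambda/\alpha^2\big]\Big)^{2/3}.$$
For $q\le M$ this is at most $C_\alpha T(q/M)^{1/6}$ by (12). For $q>\max(M,4\sqrt\eta/\alpha^2)$ it is at most $C_\alpha T(M/q)^{2/3}$, because truncation gives $\mathbb P(\Lambda>\sqrt\eta+t)\le CM/t$. Only boundedly many scales remain. This region therefore contributes $O_\alpha(T)$ to $I_k$.

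For $|x|\ge\Lambda/\alpha^2$ we have $n=1$ and $\sqrt y=(1+O(\alpha^2))|x|$. This region contributes at most
$$(1+C\alpha)\,\mathbb E\int_{\sqrt\eta\le|x|\le1}\rho(E+\operatorname{Re}\Sigma_j)\,h(x^2)\frac{dx}{|x|}+CT.\tag{23}$$
Here $\operatorname{Re}\Sigma_j=a_0+\Pi(x)$, where $\Pi=a_1x+a_2x^2$ and $1+a_2^2=e^{2\tau_k}$. By (11), the event $|a_0|>\delta$ contributes $o(T^2)$. Otherwise
$$\rho(E+a_0+\Pi)\le(1+C\delta)\,\rho\,1_{|\Pi|\le1}+C\min(|\Pi|,|\Pi|^{-1}).$$
Outside a set of bounded measure for $dx/|x|$, we have $|\Pi|\asymp\max(|a_1x|,|a_2|x^2)$. Hence the last term contributes $O(T)$, and so does the set where $|\Pi|\le1$ and $e^{-\tau_k}<x^2\le1$. What remains is the integral (21), which is absent if $\tau_k>T$.

Since $f\ge\delta$, choosing $\alpha$ small in terms of $\delta$ absorbs (22) and all errors. We obtain
$$\mathbb E[\Omega_j\mid H^{(j)}]\le(1+C\delta)\,\frac{8\rho uT^2}{\pi^3}\sum_{k\sim j}\Omega_k^{(j)}.$$
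There are at most $2b$ neighbours, so (20) gives (19). ∎

We next pass from level widths to transport. Let $r_j$ and $s_j^2$ be the mean and variance of $v$ under the probability vector $|\phi_j(\cdot)|^2/A_j$. They do not depend on $V_j$, and
$$\mathcal D=\frac12\sum_j\eta_jA_j\,[s_j^2+(r_j-v_j)^2].\tag{24}$$

Part (i) of the next lemma is an infinitesimal form of the equivalence between a voltage probe and a random phase [15]. Sabot [19] derived a related evolution for $|G_{jk}|^2$. Part (ii) says that restoring withheld variance increases $\Phi$ when the $r_j$ are unequal. Trading absorption for variance resembles the characteristic flow of [4]. Here the gain pays for the loss, so we never have to prove that the $r_j$ are nearly equal.

**Lemma 4.** *(i) For $\eta_j>0$,*
$$\partial_{\eta_j}\Phi=\langle A_j(r_j-v_j)^2\rangle+O(\beta).$$
*Moreover, $\mathbb E\mathcal D$ is nondecreasing in each $\eta_j$.*

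*(ii) Under (H), with $R$ large and sums over the bonds $\{j,k\}$ inside $J^\circ$,*
$$-\sum\partial_{\sigma_{jk}}\Phi=\Big\langle\sum A_jA_k(r_j-r_k)^2\Big\rangle+o(b^2).$$

*Proof.* (i) Lowering $\eta_j$ has the generator
$$\mathcal LF=-\partial_{\eta_j}F+\frac1\pi\,\mathrm{p.v.}\!\int\frac{F(V_j+x)-F(V_j)}{x^2}\,dx.$$
Since $G$ is analytic in $V_j-i\eta_j$, we have $\mathcal LG=0$. A jump $x$ changes $S$ by $-x\phi_j\phi_j^T/(1+xG_{jj})$, and $\pi^{-1}\int|1+xG_{jj}|^{-2}dx=1/A_j$. The squared jumps therefore contribute $A_js_j^2$ to $\mathcal{LD}$. The explicit factors $\eta_j$ in $\mathcal D$ contribute $-A_j[s_j^2+(r_j-v_j)^2]$. Thus $\mathcal{LD}=-A_j(r_j-v_j)^2$ exactly. The same integral bounds the quadratic variation rate of $\mathcal D$ by $CA_j$, which gives the error $O(\beta)$ for $\Phi$. Both $\Phi$ and $\mathbb E\mathcal D$ are continuous at $\eta_j=0$ by bounded convergence.

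(ii) Let $F(w)$ be $e^{-\beta\mathcal D}$ with $w$ added to $U_{jk}$. Lowering $\sigma_{jk}$ has the generator $[F(\omega)+F(-\omega)-2F(0)]/(2\omega^2)$, read as $F''(0)/2$ if $\omega=0$. We first replace it by $F''(0)/2$.

Let $G_2$ be the block of $G$ on $\{j,k\}$, let $Y=(\phi_j,\phi_k)$, and let $\mathsf x$ be the $2\times2$ exchange matrix. Then
$$S(w)=S-wY\mathsf x(1+wG_2\mathsf x)^{-1}Y^T.$$
This is unchanged under $Y\to YD$, $G_2\to DG_2D$ with $D=\mathrm{diag}(d,1/d)$. Choose $d^4=|G_{kk}/G_{jj}|$ and put $q=|G_{jj}G_{kk}|^{1/2}+|G_{jk}|$. Then $\|DG_2D\|\le q$ and $\|YD\|_{HS}^2\le2q$. Hence $\|\partial_w^nS\|_1\le C_nq^n$ for $|w|q\le1/2$ and $n\ge1$. For $\omega q>1/2$ we use instead that $\mathcal D$ changes by $O(1)$. In both cases the replacement costs at most $C\beta F(0)\,q^2\min(1,\omega q)$.

Let $\omega$ now denote the largest cutoff. Since $|G_{jj}|\le1/y_j$, the sum of $q^2\min(1,\omega q)$ over the bonds is at most
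$$C\sum|G_{jk}|^2+C\sum_{k\in J^\circ}|G_{kk}|\sum_{j\in J^\circ}|G_{jj}|\min(1,\omega/y_j).$$
By (8) and (10), its mean is at most $o(b^2)+CbL^2\sum_{j\in J^\circ}\langle\min(1,\omega/y_j)\rangle$. For $\mu=1$ we have $\omega\le CL^2\eta$, and Lemma 2 shows that this is $o(b^2)$. For $1<\mu<2$ the same follows from $y_j\ge\eta$ and $(\omega/\eta)^{2-\mu}\le C\eta^{\mu-1}/(bu^\mu)\le b^{-c}$.

It remains to sum $\langle\mathcal D''-\beta\mathcal D'^2\rangle/2$. As $\mathcal D'^2\le CA_jA_k$, the second term gives $O(\beta b^2)$. Put $Q(B,B')=\frac12\sum_{m,n}(v_m-v_n)^2\overline{B_{mn}}B'_{mn}$, so that $\mathcal D=Q(S,S)$ and $|Q(B,B')|\le2\|B\|\|B'\|_1$. Expanding $S(w)$ gives
$$\tfrac12\mathcal D''=A_jA_k(r_j-r_k)^2+\operatorname{Re}(G_{kk}X_j+G_{jj}X_k)+\mathcal E_{jk},$$
where $X_j=2Q(S,\phi_j\phi_j^T)-iA_js_j^2$ and
$$|\mathcal E_{jk}|\le C|G_{jk}|\sqrt{A_jA_k}+C\sum_{n=0}^2|\phi_j^*v^n\phi_k|^2.$$
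Since $\|S\|\le1$, we have $\sum_{k\in J}|x^*\phi_k|^2\le\|x\|^2/\eta$ for every vector $x$. With (10) and the Ward identity, this gives $\sum\langle|\mathcal E_{jk}|\rangle=o(b^2)$.

Finally put $\psi=\phi_j/G_{jj}$, which does not depend on $V_j$. Then $S=S^{(j)}+G_{jj}\psi\psi^T$ and $\|\psi\|^2=y_j$. The identity $2y_j^2\overline{G_{jj}}G_{jj}^2-iA_j=-iy_jG_{jj}^2$ gives
$$X_j=G_{jj}^2\,\big[2Q(S^{(j)},\psi\psi^T)-iy_js_j^2\big].$$
The bracket is $O(y_j)$ and does not depend on $V_j$. Thus $|X_j|\le CA_j$, and $|\mathbb E_jX_j|\le C\min(y_j,1)$ by (8). The latter tends to zero in mean square by Lemma 1(ii).

The coefficient of $X_j$ is $\sum_{k\sim j,\,k\in J^\circ}G_{kk}$. It is $O(b)$ in mean square by Lemma 1(iii), and it changes by $O(1/\eta)=o(b)$ when $j$ is deleted. Each $j$ therefore contributes $o(b)$. ∎

Divide $J^\circ$ into consecutive intervals of length between $b/4$ and $b/2$. Any two sites in the same or adjacent intervals form a bond. By Lemma 1(iii), with probability $1-o(1)$ the sum of $A_j$ over each interval is of order $b$. Comparing the weighted means of $r$ on adjacent intervals then gives
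$$\min_t\sum_{j\in J^\circ}A_j(r_j-t)^2\le\frac\kappa b\sum_{\{j,k\}}A_jA_k(r_j-r_k)^2,\tag{25}$$
with $\kappa=\kappa(R,E)$. By (10), the exceptional event contributes $o(b)$ to the mean of the left side.

Now cut the system into blocks of length $Rb$, and put $\eta_*=b^{-1+\epsilon}$. A block $J$ is *in state* $\eta\in[0,b^{-\theta-4\epsilon}]$ if it has absorption $\eta$ and the variance $\kappa(\eta-\eta_*)_+/b$ is withheld from each bond inside $J^\circ$. State $0$ is the original ensemble.

Suppose that $v$ equals a constant $t$ on $J$, and put
$$\mathcal N=\eta\sum_{j\in J}A_j,\qquad\mathcal I=\eta\sum_{j\in J}A_j(r_j-t)=\sum_{j\in J,\,k}|S_{jk}|^2(v_k-t).$$
Then $\eta\sum_JA_j(r_j-t)^2$ is the sum of $\mathcal I^2/\mathcal N$ and a variance term. By Lemma 4 and (25), the restored bonds compensate the variance term, except for the $2b$ sites outside $J^\circ$. Each of these has $\langle A_j\rangle\le2$. Hence the derivative with respect to the state satisfies
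$$\eta\frac{d\Phi}{d\eta}\le\langle\mathcal I^2/\mathcal N\rangle+5b\eta\qquad(\eta>\eta_*).\tag{26}$$
For $\eta<\eta_*$, Lemma 4(i) gives $d\Phi/d\eta\le3Rb$.

**Lemma 5.** *Let $\theta<1$. There is $C_0=C_0(E)$ such that the following holds for large $R$. Put*
$$\bar\eta_n=(\tfrac12-C_0R^{-1/2})^n\,b^{-\theta-4\epsilon},\qquad\bar g_n=\sqrt R\,b\,\bar\eta_n,$$
*and suppose $\bar\eta_n\ge b^{-1+2\epsilon}$. Let two blocks whose first sites are $2^nRb$ apart be in state $\bar\eta_n$. Let the blocks between them be in state $0$, and all others in arbitrary states. If $v$ steps from $0$ to $1$ between the two blocks, then $\Phi\ge\bar g_n$.*

*Proof.* In this proof $C$ and $c$ do not depend on $R$.

For $n=0$ let $J$ be the union of the two blocks. Withhold an additional variance $\kappa\bar\eta_0(1-s)/b$ from all bonds inside $J^\circ$, and let $s$ run from $0$ to $1$. We use $(r_j-t)^2\ge\frac12(v_j-t)^2-(r_j-v_j)^2$, together with (24), (25) and Lemmas 1(iii) and 4(ii). This gives
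$$d\Phi/ds\ge cRb\bar\eta_0-2\langle\mathcal D\rangle.$$
By Jensen's inequality $0\le\langle\mathcal D\rangle\le\Phi$. Hence $\Phi\ge cRb\bar\eta_0\ge\bar g_0$ at $s=1$, if $R$ is large.

For the induction step take three blocks in state $\bar\eta_n$, at consecutive distances $2^nRb$. Let $J$ be the middle one, and let $X_-$ and $X_+$ be the sites to its left and right. Give $X_-,J,X_+$ the voltages $0,t,1$. With $x_\pm=\mathcal T(X_\pm,J)$,
$$\mathcal D(t)=\mathcal T(X_-,X_+)+x_-t^2+x_+(1-t)^2\ge\tfrac12\min\{\mathcal D(0),\mathcal D(1)\}.$$
The induction hypothesis applies to both $\mathcal D(0)$ and $\mathcal D(1)$. By Jensen's inequality,
$$\tilde\Phi:=-\beta^{-1}\ln\mathbb E\int_0^1e^{-\beta\mathcal D(t)}dt\ \ge\ \bar g_n/2-\beta^{-1}.$$

Now lower the state of $J$ to $0$. The bound (26) holds for $\tilde\Phi$, with $t$ included in the tilted average. Since $x_-+x_+\le\mathcal N$, we have $\mathcal I^2/\mathcal N\le\mathcal D(t)-\min\mathcal D$. Given $H$, the variable $t$ is Gaussian, restricted to an interval containing its centre. The mean of this difference is therefore at most $1/\beta$. The total loss is at most $L/\beta+5b\bar\eta_n+3Rb\eta_*$. At the end $\mathcal D$ no longer depends on $t$, and
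$$\Phi\ge\bar g_n/2-6b\bar\eta_n.$$

It remains to lower the two outer blocks, one after the other, to the state $\bar\eta_{n+1}\ge\bar\eta_n/3$. For these blocks $|\mathcal I|\le\min(\mathcal D,\mathcal N)$. With tilted probability $1-o(1)$ we have $\mathcal N\ge cRb\eta$, by Lemma 1(iii), and $\mathcal D\le\Phi+L^4$, by (9). So whenever $\Phi\le\bar g_n$, (26) gives $\eta\,d\Phi/d\eta\le Cb\bar\eta_n$. Thus $\min(\Phi,\bar g_n)$ loses at most $Cb\bar\eta_n=C\bar g_n/\sqrt R$. This fixes $C_0$ and completes the induction. ∎

We can now compute the localization length.

*Proof of the theorem.* Call a variable $Y$ *tame* if $\mathbb E|Y|^c\le b^C$. Then $\mathbb E\ln_+^2|Y|\le CL^2$. Products of boundedly many tame variables are tame, as are sums of polynomially many.

The elements of $H$ are tame. So are those of $G$: for a real unit vector $e$, the function $-ie^TGe$ has nonnegative real part, and Lloyd's average of its square root gives $\mathbb E|e^TGe|^{1/2}\le C$. By (7), $1/G_{jj}$ is tame as well. We record four consequences and identities, of which the first three concern the original ensemble.

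*Subadditivity.* Let $\Delta$ be the bonds joining two systems of lengths $N,N'\ge b$, and let $G_0$ be the Green function without them. Then $G=G_0-G_0(\Delta-\Delta G\Delta)G_0$. Hence $F_N=\mathbb E\ln\|\mathcal G_N\|$ satisfies $F_{N+N'}\le F_N+F_{N'}+CL$. The limit (2) therefore exists, and
$$\xi^{-1}\ge-(F_N+CL)/N.\tag{27}$$

*Moving an index.* For $x'\sim x$ the ratio $G_{x'y}/G_{xy}$ is tame. This is clear for $y=x$. Otherwise (7) gives
$$\frac{G_{x'y}}{G_{xy}}=\frac1{G_{xx}}\Big(G_{x'x}-\frac{G^{(x)}_{x'y}}{\sum_kU_{xk}G^{(x)}_{ky}}\Big),$$
and $U_{xx'}$ has density at most $C/u\le b^C$. It follows that
$$\big(\mathbb E\ln^2|G_{xy}|\big)^{1/2}\le CL\,(1+|x-y|/b).\tag{28}$$

*Triangle inequality.* For $x,z\ne y$, (7) gives $G_{xy}=h_x/(V_y-w)$ and $G_{xz}=G_{xz}^{(y)}+h_xh_z/(V_y-w)$. The coefficients are real and do not depend on $V_y$. Averaging the logarithm of the modulus replaces $V_y$ by $i$. Keeping only the imaginary part of $G_{xz}$, we get
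$$\mathbb E\ln|G_{xz}|\ge\mathbb E\ln|G_{xy}|+\mathbb E\ln|G_{yz}|.\tag{29}$$

*Removing a deformation.* If $G'^{-1}=G^{-1}+\Delta$ with $\Delta$ supported in $J\times J$, then $G_{JJ'}=(1+G_{JJ}\Delta)G'_{JJ'}$, and conversely. So removing a deformation supported in two intervals $J,J'$ of length at most $b^2$ changes $\|G_{JJ'}\|$ by at most a tame factor in either direction.

*Lower bound.* By (28), $\xi\ge b/(CL)$. This suffices if $\theta\ge1$. For $\theta<1$ apply Lemma 5 with the largest allowed $n$ and with all other blocks in state $0$. For large $R$, the distance $\ell=2^nRb$ lies between $b^{2-\theta-7\epsilon}$ and $Rb^2$.

Since $\Phi\ge b^{2\epsilon}$, the two blocks have $\mathcal T(J,J')\ge1$ with probability at least $1-e^{-b^\epsilon}$. Remove the deformation, move the indices to the first sites $x$ and $x+\ell$ of the blocks, and use (28) on the exceptional event. This gives $\mathbb E\ln|G_{x,x+\ell}|\ge-CL$ in the original ensemble, uniformly in $N$. By (28) and (29), $F_N\ge-CLN/\ell-b^C$. Hence
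$$\xi\ge b^{2-\theta-7\epsilon}/(CL).\tag{30}$$

*Upper bound.* Put $\ell=\lceil\eta_+b^{2+2\epsilon}\rceil$ and fix a large integer $m$. Build a system from intervals $J_0,\dots,J_m$ of length $\lceil3bL^2\rceil$ and absorption $\eta_+$, separated by undeformed gaps of length $\ell$.

The conductance across a gap equals $\mathcal D$ for a voltage that rises linearly in the gap. By Lemma 4(i), its mean is at most the mean of $\mathcal D$ with absorption $\eta_+$ everywhere. By Lemma 3 and (8), this is at most
$$C\eta_+(bL^2)^2/\ell+Ne^{-cL^2}\le b^{-\epsilon}.\tag{31}$$
The same bound holds after the absorption has been removed from some of the $J_n$.

We remove it from $J_1,\dots,J_{m-1}$ in turn. At the step for $J=J_n$, let $X_-=J_0$ and let $X_+$ be the union of the later intervals. Conservation of current through the midpoint $x$ of $J$, followed by Lemma 3, gives
$$\mathcal T(X_-,X_+)\le\sum_{j\le x<k}|U_{jk}|\,\|1_{X_-}\phi_j\|\,\|1_{X_-}\phi_k\|\prec e^{-cL^2}.$$

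Removing the absorption adds $\eta_+(\zeta_j+i)$ to the diagonal on $J$, with independent standard Cauchy variables $\zeta_j$. As in [8], the numbers $(\zeta_j-i)/(\zeta_j+i)$ are uniform phases. If $\Theta$ is their diagonal matrix, then $S_{X_-X_+}$ changes by
$$\Delta S=-2i\,S_{X_-J}\,(1+2iS_{JJ}-\Theta)^{-1}S_{JX_+}.$$

The matrix $1+2iS_{JJ}$ is a contraction. For any contraction $B$, the function $p^*(1-zB)^{-1}p$ has positive real part for $|z|<1$. The mean of the square root of its modulus over $|z|=1$ is therefore at most $C\|p\|$. Apply this to a common rotation of $\Theta$, polarize, and test $\Delta S$ on two independent Gaussian vectors. This yields a bound of the type in [20]:
$$\mathbb E_\Theta\|\Delta S\|_{HS}^{1/2}\le C\,[\mathcal T(X_-,J)\,\mathcal T(J,X_+)]^{1/4}.$$

By (31), each step multiplies the conductance from $J_0$ to the remaining intervals by a factor $\prec b^{-\epsilon}$, up to an additive $e^{-cL^2}$. At the end $\mathcal T(J_0,J_m)\prec b^{-m\epsilon}$, so $\|G_{J_0J_m}\|\prec b^{1-m\epsilon/2}$. Removing the last two deformations gives $F_N\le(C-m\epsilon/4)L$, with $C$ independent of $m$. For large $m$, (27) yields
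$$\xi\le N\le Cm\,b^{2-\bar\theta+3\epsilon}.\tag{32}$$
Since $\epsilon$ was arbitrary, the theorem follows. ∎

Let us compare the result with (1). For Cauchy couplings at $E=0$, write $bU_0/W=\lambda\pi^3/(16\ln^2b)$ with fixed $\lambda>0$. Then
$$\lim_{b\to\infty}\frac{\ln\xi}{\ln b}=\begin{cases}1,&\lambda\le1,\\[2pt]2-\lambda^{-1/2},&\lambda\ge1,\end{cases}\tag{33}$$
whereas (1) gives the exponent $2$ for every $\lambda$. For $1<\mu\le2$ and $1/\mu<a\le1$, our exponent is $2-(a\mu-1)/(\mu-1)$, while (1) gives $2-2(a\mu-1)/\mu$. The two agree only for $\mu=2$.

A heuristic reason for the difference is that the stiffness in the gradient expansion is dominated by the few largest couplings, which do not form a connected network. The simulations in [8] have $b\le100$, and our asymptotic theorem makes no quantitative prediction at that size.

To summarize, for Cauchy diagonal disorder and in the ranges (a) and (b), the relation $\xi\approx b^2\Gamma/W$ survives heavy tails at the level of exponents, as long as it exceeds $b$. For Cauchy couplings the width $\Gamma$ has an essential singularity in $bU_0/W$, and the exponent of $\xi$ rises continuously from $1$ to $2$. The prefactor of $\xi$, the range $\mu<1$ and other diagonal distributions are not treated here.

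---

[1] Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. Lett. **67**, 2405 (1991).

[2] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994).

[3] Ph. Jacquod and D. L. Shepelyansky, Phys. Rev. Lett. **75**, 3501 (1995); Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. B **52**, R11580 (1995); K. Frahm and A. Müller-Groeling, Europhys. Lett. **32**, 385 (1995).

[4] H.-T. Yau and J. Yin, arXiv:2501.01718.

[5] L. Erdős and V. Riabov, arXiv:2506.06441.

[6] R. Drogin, arXiv:2508.05802.

[7] S. K. Truong, F. Yang and J. Yin, arXiv:2503.11382; J. Yin, arXiv:2611.09776.

[8] K. M. Frahm, *Localization and absence of Breit-Wigner form for Cauchy random band matrices*, arXiv:cond-mat/0101431.

[9] C. Bordenave and A. Guionnet, Probab. Theory Relat. Fields **157**, 885 (2013).

[10] A. Aggarwal, C. Bordenave and P. Lopatto, arXiv:2210.09458.

[11] C. Monthus, J. Phys. A **50**, 295101 (2017).

[12] G. Biroli and M. Tarzia, arXiv:2012.12841.

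[13] D. J. Thouless, Phys. Rev. Lett. **39**, 1167 (1977).

[14] P. Lloyd, J. Phys. C **2**, 1717 (1969).

[15] M. Büttiker, Phys. Rev. B **33**, 3020 (1986); P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. B **51**, 7739 (1995).

[16] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C **6**, 1734 (1973); M. Aizenman and S. Warzel, J. Eur. Math. Soc. **15**, 1167 (2013); V. Bapst, J. Math. Phys. **55**, 092101 (2014).

[17] R. P. Stanley, *A survey of alternating permutations*, Contemp. Math. **531**, 165 (2010).

[18] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[19] C. Sabot, arXiv:2611.27863.

[20] M. Aizenman, A. Elgart, S. Naboko, J. H. Schenker and G. Stolz, Invent. Math. **163**, 343 (2006).
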